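\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\title{A Short Derivation of the Invariant Limit Experiment\\ for Highly Persistent Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Werker and Zhou obtain the semiparametric power envelope for regression on a highly persistent predictor from the likelihood ratio of a maximal invariant in the limit experiment. We give a short proof of their theorem, starting from the model and under the same assumptions. The quadratic expansion of the log-likelihood ratio, which takes up most of the original argument, follows from one Taylor expansion of a bounded function and a telescoping sum of characteristic functions. No Lindeberg condition, martingale limit theorem, or functional central limit theorem is needed, and the density perturbations need not be smooth. We also repair the maximality statement, which holds only up to null sets.
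\end{abstract}

\section{Introduction}

Tests of predictability with a nearly integrated regressor have mostly been built on Gaussian likelihoods; see Campbell and Yogo (2006), Jansson and Moreira (2006), and Elliott, M\"uller and Watson (2015). Werker and Zhou (2022), henceforth WZ, determine how much more information is available when the innovations are i.i.d.\ with an unknown density. In their limit experiment, perturbations of the density appear as constant drifts, which are removed by passing to bridges. Their main theorem, Theorem~3.3, gives the likelihood ratio of the resulting maximal invariant and hence the power envelope for invariant tests.

This paper gives a simpler proof of that theorem and of the results on which it rests: the convergence to the limit experiment, its structural representation, and the maximality of the invariant.

Most of the work lies in showing that the likelihood ratios have the Locally Asymptotically Brownian Functional form of Jeganathan (1995). WZ split the log-likelihood ratio in two. For the regression part they verify the four conditions of a general expansion theorem of Hallin, van den Akker and Werker (2015), including a conditional Lindeberg condition. For the density part they use a separate expansion, which requires two bounded derivatives of the perturbations. They then invoke a functional central limit theorem, convergence to stochastic integrals, and Girsanov's theorem. Zhou, van den Akker and Werker (2019), who introduced the bridge construction, and Zhou (2023) use the same tools for unit roots and cointegration. Jansson (2008, Lemma~2) treats the unit root model directly by Le Cam's method. That method expands the logarithm along the sample path, so it has to control the largest summand and to replace a sum of squares by its compensator. Christensen, Stoltenberg and Hjort (2023) obtain an expansion for adaptive designs under fourth moments of the scores, which are not available here.

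Our approach is to expand the \emph{characteristic function of the remainder}. The function to be expanded then has modulus one, so its Taylor error is controlled on its whole domain and large summands need no attention. For one observation and a nonrandom value of the regressor, this characteristic function is $1+o(1/T)$. The $T$ errors simply add up, however the regressor depends on the past. Thus the largest summand and the sum of squared scores never appear, and all parameters are handled together. After this step, the ordinary multivariate central limit theorem suffices.

Several ingredients are borrowed. Working with square roots of densities, and exploiting that they have norm one, is Le Cam's device; see Le Cam (1986) and Pollard (1997). Expected powers of likelihood ratios are his Hellinger transforms. The use of conditional characteristic functions for dependent summands is classical, and our telescoping bound is an elementary instance of the principle of conditioning (Jakubowski, 1986). Freezing an integrand on blocks is standard; compare Chan and Wei (1988). The final integration over the Brownian endpoints is that of WZ. Our contribution is the argument for the expansion, which we have not seen elsewhere, and the short complete proof that it permits. We also close a gap in the proof of maximality; see Remark~\ref{rem:null}.

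Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results, numbered as in the arXiv version of WZ, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:aux} records two classical lemmas, with proofs, and Appendix~\ref{app:proofs} proves the results.

\section{Model}\label{sec:model}

We observe, for $t=1,\dots,T$ and with $x_0=0$,
\[
y_t=\beta x_{t-1}+\varepsilon^y_t,\qquad x_t=\gamma x_{t-1}+\varepsilon^x_t .
\]
As in WZ, intercepts are omitted and the mean of $\varepsilon_t^y$ is unrestricted. The innovations $\varepsilon_t=(\varepsilon^y_t,\varepsilon^x_t)'$ are i.i.d.\ with a density $f$, fixed throughout, that satisfies their assumption.

\begin{assumption}\label{ass:f}
\begin{enumerate}
\item[(a)] $\E_f\varepsilon^x_t=0$, and $\varepsilon_t$ has a finite nonsingular covariance matrix, with diagonal entries $\sigma_y^2$ and $\sigma_x^2$.
\item[(b)] $f$ is absolutely continuous, with gradient $\dot f=(\dot f_y,\dot f_x)'$.
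\item[(c)] The standardized scores $\ell_y=-\sigma_y\dot f_y/f$ and $\ell_x=-\sigma_x\dot f_x/f$ have a finite matrix of second moments $J_f$.
\item[(d)] $f>0$.
\end{enumerate}
\end{assumption}

From (b) we use only that $\dot f$ is the weak gradient of $f$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(f)$, and $|\cdot|$ for the Euclidean norm of a vector or sequence.

\subsection{Local parameters}

For $\xi=(\xi^y,\xi^x)'\in\R^2$, let $h_0(\xi)=\xi^x/\sigma_x$. Complete $h_0$ by bounded functions $h_1,h_2,\dots$ to an orthonormal basis of the mean-zero elements of $L_2(f)$. This is possible because the bounded elements are dense in every closed subspace of finite codimension. Any such basis will do, including the smooth one chosen by WZ.

Let $c_{00}$ be the set of finitely supported real sequences. For $\theta=(b,c,\eta)\in\R^2\times c_{00}$, put $h_\eta=\sum_{k\ge1}\eta_kh_k$ and
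\[
\beta=\frac bT\frac{\sigma_y}{\sigma_x},\qquad \gamma=1+\frac cT,\qquad
f^{(T)}_\eta=f\cdot\Bigl(1+\frac{h_\eta}{\sqrt T}\Bigr).
\]
For large $T$, $f_\eta^{(T)}$ is a positive density. Let $\rP^{(T)}_\theta$ be the law of the data with these coefficients and this innovation density. Set
\[
\xi_t=(y_t,\,x_t-x_{t-1})',\qquad w_t=\frac{x_{t-1}}{\sigma_x\sqrt T},\qquad \delta=(b\sigma_y,\,c\sigma_x)'.
\]
Under $\rP_0^{(T)}$ the $\xi_t$ are i.i.d.\ with density $f$, and $w_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Multiplying conditional densities gives
\begin{equation}\label{eq:LR}
\frac{\rd\rP^{(T)}_\theta}{\rd\rP^{(T)}_0}=\prod_{t=1}^Tp_{T,w_t}(\xi_t),\qquad
p_{T,w}(\xi)=\frac{f^{(T)}_\eta(\xi-w\delta/\sqrt T)}{f(\xi)} .
\end{equation}

\subsection{Scores and their Brownian limits}

The score belonging to $p_{T,w}$ is
\[
g_w=w\ell+h_\eta,\qquad\text{where }\ \ell=b\ell_y+c\ell_x .
\]
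Integration by parts (Lemma~\ref{lem:dqm}) shows that $\ell$ has mean zero and $\langle\ell,h_0\rangle=c$. Let $a=(\langle\ell,h_k\rangle)_{k\ge1}$, which is $bJ_{f_yh}+cJ_{f_xh}$ in the notation of WZ. By Parseval's identity,
\begin{equation}\label{eq:parseval}
|a|^2=(b,c)J_f(b,c)'-c^2,\qquad \|g_w\|^2=c^2w^2+|aw+\eta|^2 .
\end{equation}

Equip $\Omega=C[0,1]\times C[0,1]^{\N}$ with the product $\sigma$-field. Let $\mathbb P_0$, with expectation $\mathbb E$, make the coordinates $W$ and $V=(V_k)_{k\geq1}$ independent standard Brownian motions. These are the processes $W_\varepsilon$ and $W_h$ of WZ. For mean-zero $g\in L_2(f)$, define
\[
W^{(T)}_g(s)=\frac1{\sqrt T}\sum_{t\le sT}g(\xi_t),\qquad
W_g=\langle g,h_0\rangle W+\sum_{k\ge1}\langle g,h_k\rangle V_k .
\]
The $W_g$ are Brownian motions with $\cov(W_g(1),W_{\tilde g}(1))=\langle g,\tilde g\rangle$. In particular $W_{h_0}=W$ and $W_\ell=cW+a'V$. Under $\rP_0^{(T)}$, the multivariate central limit theorem gives
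\begin{equation}\label{eq:clt}
W_g^{(T)}(s)\Rightarrow W_g(s),\quad\text{jointly for finitely many pairs }(g,s).
\end{equation}
Integrals without limits are over $[0,1]$, and $\overline W=\int W\,\rd s$.

\section{Removing the innovation density by invariance}\label{sec:results}

We first identify the limit experiment, then its maximal invariant, and finally the likelihood ratio of that invariant.

\subsection{The Limit Experiment and Its Structural Form}

\begin{proposition}\label{prop:laq}
Let Assumption~\ref{ass:f} hold and let $\theta\in\R^2\times c_{00}$.
\begin{itemize}
\item[(i)] Under $\rP^{(T)}_0$, we have $\log(\rd\rP^{(T)}_\theta/\rd\rP^{(T)}_0)=\Delta^{(T)}-\frac12Q^{(T)}+o_\rP(1)$, where
\[
\Delta^{(T)}=\frac1{\sqrt T}\sum_{t=1}^Tg_{w_t}(\xi_t),\qquad Q^{(T)}=\frac1T\sum_{t=1}^T\|g_{w_t}\|^2 .
\]
\item[(ii)] Under $\rP^{(T)}_0$, and jointly for finitely many $\theta$, these log-likelihood ratios converge in law to $\LL(\theta)=\Delta-\frac12Q$, where
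\begin{align*}
\Delta&=\int W\,\rd W_\ell+\eta'V(1)=c\int W\,\rd W+\int(aW+\eta)'\,\rd V,\\
Q&=\int\|g_{W(s)}\|^2\,\rd s=c^2\int W^2\,\rd s+\int|aW+\eta|^2\,\rd s .
\end{align*}
\item[(iii)] $\mathbb E\,e^{\LL(\theta)}=1$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Its central object is the remainder for a single observation,
\[
R_{T,w}=\log p_{T,w}-\frac{g_w}{\sqrt T}+\frac{\|g_w\|^2}{2T}.
\]
We show that, for all $u\in\R$ and $K>0$,
\begin{equation}\label{eq:key}
\sup_{|w|\le K}\bigl|\E_f\,e^{iuR_{T,w}}-1\bigr|=o(1/T).
\end{equation}
Part (i) follows by adding up this bound $T$ times.

By (iii), $\rd\mathbb P_\theta=e^{\LL(\theta)}\rd\mathbb P_0$ defines mutually equivalent probability measures on $\Omega$. They form the limit experiment $\mathcal E(f)$. Indeed, (ii) and (iii) make the likelihood ratios \eqref{eq:LR} uniformly integrable, so their convergence carries over from the base point $\theta=0$ to any other. This is convergence of experiments as defined in van der Vaart (1998, Chapter~9).

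\begin{theorem}\label{thm:structural}
Under $\mathbb P_\theta$,
\[
\rd W=cW\,\rd s+\rd Z_0,\qquad \rd V_k=(a_kW+\eta_k)\,\rd s+\rd Z_k\quad(k\ge1),
\]
where $Z_0,Z_1,\dots$ are independent standard Brownian motions.
\end{theorem}

\subsection{The Maximal Invariant}

Let $\mathfrak g_\eta$ leave $W$ unchanged and replace $V(s)$ by $V(s)-\eta s$. Define the bridges $B(s)=V(s)-sV(1)$, and let $\M=\sigma(W,B)$.

\begin{theorem}\label{thm:maximal}
The $\sigma$-field $\M$ is maximally invariant in $\mathcal E(f)$ under $\{\mathfrak g_\eta:\eta\in c_{00}\}$. That is, $(W,B)$ is invariant, and every invariant measurable function $\varphi:\Omega\to\R$ equals an $\M$-measurable function outside a set that is null for all $\mathbb P_\theta$.
\end{theorem}

\begin{remark}[Null sets]\label{rem:null}
WZ argue that two paths with the same $(W,B)$ differ by some $\mathfrak g_\eta$. This is true with $\eta\in\R^{\N}$, but $\eta$ need not lie in $c_{00}$. In fact, the invariant event $\{V(1)\in c_{00}\}$ is not in $\M$, since it separates $V=0$ from $V(s)=(s,s,\dots)$. The null set in Theorem~\ref{thm:maximal} therefore cannot be omitted. It has no effect on size or power. For locally asymptotically normal models, Hallin, Werker and Zhou (2026) study the related notion of maximal ancillarity, also up to null sets.
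\end{remark}

\subsection{The Invariant Limit Experiment}

Write $B_g(s)=W_g(s)-sW_g(1)$, so that $\int W\,\rd B_g=\int W\,\rd W_g-\overline W\,W_g(1)$. Integrals with respect to $a'B$ are understood in the same way. We can now state the main theorem.

\begin{theorem}[Werker and Zhou]\label{thm:main}
Let Assumption~\ref{ass:f} hold and let $\theta=(b,c,\eta)\in\R^2\times c_{00}$. The restriction of $\mathbb P_\theta$ to $\M$ does not depend on $\eta$. Its likelihood ratio is
\[
\mathbb E\Bigl[\frac{\rd\mathbb P_\theta}{\rd\mathbb P_0}\Bigm|\M\Bigr]=\exp\Bigl(\Delta_\M(b,c)-\frac12Q_\M(b,c)\Bigr),
\]
where
\begin{align*}
\Delta_\M(b,c)&=\int W\,a'\rd B+c\int W\,\rd W\\
&=b\int W\,\rd B_{\ell_y}+c\Bigl(\int W\,\rd B_{\ell_x}+W(1)\overline W\Bigr),\\
Q_\M(b,c)&=\bigl((b,c)J_f(b,c)'-c^2\bigr)\int(W-\overline W)^2\,\rd s+c^2\int W^2\,\rd s .
\end{align*}
\end{theorem}

WZ display two expressions for $Q_\M$. The second ends in $c^2(\overline W)^2$, a misprint for $c^2\int W^2\rd s$; their first expression and their Section~4.1 agree with the formula above.

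Put $\LL_\M=\Delta_\M-\frac12Q_\M$, and consider testing $b=0$ against $b=\bar b$ with $c$ known. By Theorems~\ref{thm:maximal} and~\ref{thm:main}, the Neyman--Pearson test based on $\LL_\M(\bar b,c)-\LL_\M(0,c)$ is most powerful among invariant tests of its level in $\mathcal E(f)$. Its power is the envelope of WZ.

\section{Conclusion}\label{sec:conclusion}

The likelihood expansion behind the semiparametric power envelope reduces to the one-observation estimate \eqref{eq:key}. To pass from that estimate to the full sample, one needs only that the rescaled predictor is determined by the past and that its maximum is bounded in probability. Everything else is the central limit theorem and a Gaussian computation. The rank-based tests of WZ and their numerical treatment of $c$ build on Theorem~\ref{thm:main}, and we have not revisited them.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

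\noindent\hspace*{-1.5em}Campbell, J.~Y. and Yogo, M. (2006). Efficient tests of stock return predictability. \emph{Journal of Financial Economics} 81, 27--60.

Chan, N.~H. and Wei, C.~Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Annals of Statistics} 16, 367--401.

Christensen, D., Stoltenberg, E.~A. and Hjort, N.~L. (2023). Asymptotic properties of adaptive designs through differentiability in quadratic mean. arXiv:2312.13387.

Elliott, G., M\"uller, U.~K. and Watson, M.~W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.

Hallin, M., van den Akker, R. and Werker, B.~J.~M. (2015). On quadratic expansions of log-likelihoods and a general asymptotic linearity result. In \emph{Mathematical Statistics and Limit Theorems}. Springer.

Hallin, M., Werker, B.~J.~M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

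Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Annals of Probability} 14, 902--915.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142, and supplement.

Jansson, M. and Moreira, M.~J. (2006). Optimal inference in regression models with nearly integrated regressors. \emph{Econometrica} 74, 681--714.

Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} 11, 818--887.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Liptser, R.~S. and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

Pollard, D. (1997). Another look at differentiability in quadratic mean. In \emph{Festschrift for Lucien Le Cam}. Springer.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

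Werker, B.~J.~M. and Zhou, B. (2022). Semiparametric testing with highly persistent predictors. \emph{Journal of Econometrics} 227, 347--370. arXiv:2009.08291.

Zhou, B. (2023). Semiparametrically optimal cointegration test. arXiv:2305.08880.

Zhou, B., van den Akker, R. and Werker, B.~J.~M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. \emph{Annals of Statistics} 47, 2601--2638.

\endgroup

\appendix
\section{Auxiliary Results}\label{app:aux}

Both lemmas below are classical, and the original argument relies on these facts as well. We include proofs to keep the paper self-contained. The first lemma is differentiability in quadratic mean.

\begin{lemma}\label{lem:dqm}
(a) The scores $\ell_y$ and $\ell_x$ have mean zero, $\langle\ell_y,h_0\rangle=0$, and $\langle\ell_x,h_0\rangle=1$.

(b) If $v_T\to v$ in $\R$, then $2\sqrt T(\sqrt{p_{T,v_T}}-1)\to g_v$ in $L_2(f)$.
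\end{lemma}

\begin{proof}
(a) By the Cauchy--Schwarz inequality, $\dot f$ and $\xi^x\dot f$ are Lebesgue integrable. So $f$ and $\xi^xf$ are integrable functions with integrable gradients. Such gradients integrate to zero, which gives the four identities.

(b) The function $q=\sqrt f$ has weak gradient $\dot q=\dot f/(2q)\in L_2(\R^2)$, as one sees by applying the chain rule to $\sqrt{f+1/n}$ and letting $n\to\infty$. As $y\to0$, the ratio $|e^{-iy'\zeta}-1+iy'\zeta|/|y|$ tends to zero and is at most $2|\zeta|$. Plancherel's theorem and dominated convergence thus give $q(\cdot-y)=q-y'\dot q+o(|y|)$ in $L_2(\R^2)$.

Let $q_T=(f_\eta^{(T)})^{1/2}$. Since $h_\eta$ is bounded, $2\sqrt T(q_T-q)\to h_\eta q$ in $L_2(\R^2)$. The translations $\tau_T$ by $v_T\delta/\sqrt T$ are isometries of $L_2(\R^2)$ that converge strongly to the identity. Hence
\[
2\sqrt T(\tau_Tq_T-q)=\tau_T\bigl[2\sqrt T(q_T-q)\bigr]+2\sqrt T(\tau_Tq-q)\to h_\eta q-2v\delta'\dot q=g_vq .
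\]
Now divide by $q$.
\end{proof}

The second lemma consists of the Cameron--Martin formula and the likelihood of a scalar Ornstein--Uhlenbeck process; see, e.g., Liptser and Shiryaev (2001, Chapter~7).

\begin{lemma}\label{lem:gauss}
(a) Let $G$ and a family $(X_j)$ be jointly centered Gaussian. Under the probability measure with density $\exp(G-\frac12\var G)$, the family $(X_j-\cov(X_j,G))$ has the original law of $(X_j)$.

(b) Let $X(s)=c\int_0^sX(t)\,\rd t+W(s)$, where $W$ is a standard Brownian motion. The law of $X$ has density $e^\lambda$ with respect to Wiener measure, where
\[
\lambda(\omega)=\frac c2\bigl(\omega(1)^2-1\bigr)-\frac{c^2}2\int\omega^2\,\rd s .
\]
\end{lemma}

\begin{proof}
(a) Every finite linear combination $Y$ of the $X_j$ satisfies
\[
\E\exp\bigl(Y-\cov(Y,G)+G-\tfrac12\var G\bigr)=\exp\bigl(\tfrac12\var Y\bigr).
\]

(b) Let $W^m$ interpolate $W$ linearly between the points $j/m$. Let $X^m$ likewise interpolate the Euler scheme $X_0=0$, $X_{j+1}-X_j=cX_j/m+W(\frac{j+1}m)-W(\frac jm)$. Dividing Gaussian densities shows that the law of $X^m$ has density $e^{\lambda_m}$ with respect to that of $W^m$, where, with $\omega_j=\omega(j/m)$,
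\[
\lambda_m(\omega)=\frac c2\Bigl(\omega_m^2-\sum_{j<m}(\omega_{j+1}-\omega_j)^2\Bigr)-\frac{c^2}{2m}\sum_{j<m}\omega_j^2 .
\]
We have $W^m\to W$ and, by Gronwall's inequality, $X^m\to X$ uniformly. The sum of squared increments tends to one in probability for $W^m$, and hence for $X^m$, whose increments differ by $O(1/m)$. So $\lambda_m(W^m)\to\lambda(W)$ and $\lambda_m(X^m)\to\lambda(X)$ in probability. For bounded continuous $F\ge0$ and continuous $\chi\geq0$ with compact support, bounded convergence applies to both sides of
\[
\E\bigl[F(X^m)\chi(\lambda_m(X^m))\bigr]=\E\bigl[F(W^m)\chi(\lambda_m(W^m))e^{\lambda_m(W^m)}\bigr].
\]
Letting $m\to\infty$ and then $\chi\uparrow1$ gives $\E F(X)=\E[F(W)e^{\lambda(W)}]$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:laq}(i)]
\emph{One observation.} Fix $u\in\R$. By compactness, it suffices to prove the estimate in \eqref{eq:key} along convergent sequences $w=v_T\to v$. For real $r>-1$ and $z$, define $\kappa$ by $\kappa(0,0)=0$ and
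\begin{equation}\label{eq:taylor}
e^{iu\{2\log(1+r)-z\}}=1+iu(2r-z-r^2)-\frac{u^2}2(2r-z)^2+(r^2+z^2)\,\kappa(r,z).
\end{equation}
By Taylor's theorem, $\kappa$ is continuous at the origin. It is also bounded on its whole domain, because the left side has modulus one and the Taylor polynomial has degree two.

Substitute $r=\sqrt{p_{T,v_T}}-1$ and $z=g_{v_T}/\sqrt T$, and take expectations under $f$. By Lemma~\ref{lem:dqm}(b), both $2\sqrt T\,r$ and $\sqrt T\,z$ converge to $g_v$ in $L_2(f)$. Hence $\E_f(2r-z)^2=o(1/T)$. Moreover, $T(r^2+z^2)$ converges in $L_1(f)$, while $\kappa(r,z)$ is bounded and tends to zero in probability. So the last term of \eqref{eq:taylor} also has expectation $o(1/T)$. Finally, $\E_fz=0$ and $\E_f(1+r)^2=1$ give
\[
\E_f(2r-z-r^2)=-2\,\E_fr^2=-\frac{\|g_v\|^2}{2T}+o(1/T).
\]
The expectation of \eqref{eq:taylor} is therefore $1-iu\|g_v\|^2/(2T)+o(1/T)$. Multiplying by $\exp\{iu\|g_{v_T}\|^2/(2T)\}$ proves \eqref{eq:key}.

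\emph{The full sample.} Work under $\rP_0^{(T)}$, and let $S_n=\sum_{t\le n}R_{T,w_t}(\xi_t)1\{|w_t|\le K\}$. Given $\xi_1,\dots,\xi_{t-1}$, both $S_{t-1}$ and $w_t$ are fixed and $\xi_t$ has density $f$. Hence
\[
\bigl|\E e^{iuS_T}-1\bigr|\le\sum_{t=1}^T\bigl|\E e^{iuS_t}-\E e^{iuS_{t-1}}\bigr|
\le T\sup_{|w|\le K}\bigl|\E_f\,e^{iuR_{T,w}}-1\bigr|\to0 .
\]
This holds for every $u$, so $S_T\to0$ in probability. By \eqref{eq:LR}, $S_T$ equals the remainder in (i) unless $\max_t|w_t|>K$. By Kolmogorov's maximal inequality, that event has probability at most $K^{-2}$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laq}(ii)]
Fix $m$. Define $\Delta^{(T)}_m$ and $Q^{(T)}_m$ by replacing $w_t=W_{h_0}^{(T)}(\frac{t-1}T)$ with $\tilde w_t=W^{(T)}_{h_0}(\frac jm)$ for $\frac jm<\frac tT\le\frac{j+1}m$. The difference $w_t-\tilde w_t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and has second moment at most $1/m$. Also $g_{w_t}-g_{\tilde w_t}=(w_t-\tilde w_t)\ell$. Orthogonality of the summands and the triangle inequality give, respectively,
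\[
\E\bigl(\Delta^{(T)}-\Delta^{(T)}_m\bigr)^2\le\frac{\|\ell\|^2}m,\qquad
\E\Bigl(\sqrt{Q^{(T)}}-\sqrt{Q^{(T)}_m}\Bigr)^2\le\frac{\|\ell\|^2}m .
\]
Define $\Delta_m$ and $Q_m$ by replacing $W(s)$ with $W(\lfloor ms\rfloor/m)$ in the integrands of $\Delta$ and $Q$. The same two bounds hold for them, the first by the It\^o isometry. For fixed $m$,
\begin{align*}
\Delta_m^{(T)}&=\sum_{j<m}W^{(T)}_{h_0}(\tfrac jm)\bigl\{W^{(T)}_\ell(\tfrac{j+1}m)-W^{(T)}_\ell(\tfrac jm)\bigr\}+W^{(T)}_{h_\eta}(1),\\
Q_m^{(T)}&=\sum_{j<m}\bigl(\tfrac1m+o(1)\bigr)\bigl\|W^{(T)}_{h_0}(\tfrac jm)\,\ell+h_\eta\bigr\|^2 ,
\end{align*}
so \eqref{eq:clt} yields $(\Delta_m^{(T)},Q_m^{(T)})\Rightarrow(\Delta_m,Q_m)$, jointly for finitely many $\theta$. Test against bounded Lipschitz functions, and let first $T\to\infty$ and then $m\to\infty$. This gives $(\Delta^{(T)},\sqrt{Q^{(T)}})\Rightarrow(\Delta,\sqrt Q)$, again jointly, and (ii) follows from (i).
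\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laq}(iii) and Theorem~\ref{thm:structural}]
Let $G=\int(aW+\eta)'\rd V$. Under $\mathbb P_0$ the processes $W$ and $V$ are independent. Given $W$, therefore, $G$ is a Wiener integral with a nonrandom integrand. It is conditionally centered and jointly Gaussian with $V$, with
\[
\var(G\mid W)=\int|aW+\eta|^2\rd s,\qquad \cov(V_k(s),G\mid W)=\int_0^s(a_kW(t)+\eta_k)\,\rd t .
\]
Since $\int W\rd W=(W(1)^2-1)/2$,
\[
e^{\LL(\theta)}=e^{\lambda(W)}\cdot\exp\bigl(G-\tfrac12\var(G\mid W)\bigr).
\]
The second factor has conditional mean one. Lemma~\ref{lem:gauss}(b) now gives both (iii) and the equation for $W$. By Lemma~\ref{lem:gauss}(a), under $\mathbb P_\theta$ and given $W$, the processes $Z_k(s)=V_k(s)-\int_0^s(a_kW(t)+\eta_k)\rd t$ are independent standard Brownian motions. This conditional law does not involve $W$, so they are independent of $Z_0$ as well.
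\end{proof}

For the last two proofs, put $N=V(1)$, so that $V(s)=B(s)+sN$. Under $\mathbb P_0$, the three objects $W$, $B$ and $N$ are jointly Gaussian and uncorrelated, hence independent. The coordinates of $N$ are i.i.d.\ standard normal.

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
The map $\mathfrak g_\eta$ sends $(W,B,N)$ to $(W,B,N-\eta)$, so $(W,B)$ is invariant. Let $\varphi$ be invariant; replacing it by $\arctan\varphi$, we may assume it is bounded. For fixed $(W,B)$, it is a function of $N$ that is unaffected by changing finitely many coordinates. By Kolmogorov's zero--one law, it almost surely equals its average over $N$. By Fubini's theorem, this average is $\M$-measurable and equals $\varphi$ outside a $\mathbb P_0$-null set. That set is null for every $\mathbb P_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=a\overline W+\eta$. Then
\[
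\int(aW+\eta)'\rd V=\int W\,a'\rd B+\nu'N,\qquad
\int|aW+\eta|^2\rd s=|a|^2\int(W-\overline W)^2\rd s+|\nu|^2 .
\]
With the first expression for $\Delta_\M$, and $|a|^2$ as in \eqref{eq:parseval}, this gives
\[
e^{\LL(\theta)}=\exp\bigl(\Delta_\M-\tfrac12Q_\M\bigr)\cdot\exp\bigl(\nu'N-\tfrac12|\nu|^2\bigr).
\]
The first factor has an $\M$-measurable version, since its integrals are limits in probability of Riemann sums in $(W,B)$. Given $\M$, the variable $\nu'N$ is $\mathcal N(0,|\nu|^2)$, so the second factor has conditional mean one. This proves the formula for the likelihood ratio, which is free of $\eta$. The second expression for $\Delta_\M$ follows from $bB_{\ell_y}+cB_{\ell_x}=a'B+cB_{h_0}$ and $\int W\rd B_{h_0}=\int W\rd W-W(1)\overline W$.
\end{proof}

\end{document}
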